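\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{times}
\usepackage{amsmath,amssymb}

\begin{document}

\title{The Exact Trade-off between Time and Processors for Tree Hash Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study tree hashing on a PRAM, with time measured in calls to the primitive of the inner function. For every message length $l$ and number of processors $P$, we determine the minimum running time over all trees and all schedules. When a node costs as many units as it has children, the answer has a closed form. It gives the least number of processors for the optimal running time, which is below the count of Atighehchi and Rolland for almost all lengths, by up to one quarter. The same tree has a total work within $\lceil\log_3 l\rceil$ of the minimum over all time-optimal trees ($l\ge28$), and this gap is the best possible up to an additive constant. We also obtain closed forms when a block holds several chaining values, with or without kangaroo hopping, and these improve later bounds of Atighehchi. Finally, under the first cost model, the best tree chosen without knowledge of $P$ loses a factor $1+(1+o(1))/\sqrt{3\log_3 l}$ for its worst $P$.
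\end{abstract}

\section{Introduction}

A tree mode turns a sequential hash function, called the inner function, into a parallel one. Parts of the message are hashed independently, and the resulting chaining values are hashed in turn until a single digest remains. The topology of the tree governs the running time, the number of processors and the total work.

Atighehchi and Rolland \cite{AR} optimized this topology when a node with $k$ children costs $k$ units of time. Their trees have all leaves at the same depth and are evaluated level by level. Their main theorem lists eleven topologies, which minimize first the running time and then the number of processors at each level. A message of $l$ blocks then takes $\lceil l/3\rceil$, $\lceil l/4\rceil$ or $\lceil l/5\rceil$ processors. They expected other trees to need fewer, and left that case open.

Atighehchi returned to the problem twice. In \cite{Note}, he saves resources by reshaping subtrees along the rightmost path. In \cite{All}, he uses kangaroo hopping \cite{Sakura}, so that a node can start before its children are known, and he lets a block hold $d$ chaining values. He obtains a time $\lceil\log_{d+1}(l/2)\rceil+2$ with $\lceil l/2\rceil$ or $\lceil l/3\rceil$ processors, and a time $\lceil l/P\rceil+\lceil\log_{d+1}P\rceil$ with $P$ processors. We shall see that these bounds are not optimal in general. Trade-offs up to constant factors are studied by Atighehchi and Bonnecaze \cite{AB}.

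Here we place no restriction on the topology or on the schedule. As in \cite{AR}, the message is available in advance and communication is free. Our results are the following.
\begin{itemize}
\item For any nondecreasing cost of absorbing chaining values, and any fixed overhead per node, we determine the longest message that $P$ processors can hash in $T$ steps (Theorem~\ref{thm:general}).
\item For the cost of \cite{AR}, this length is $\min_{1\le t\le T}\,(g(t)+P(T-t))$, where $g(t)$ is the largest product of positive integers with sum $t$ (Theorem~\ref{thm:unit}).
\item For that cost and $l\ge28$, six cases give the least number of processors for the optimal time. The same tree minimizes the total work among time-optimal trees up to $\lceil\log_3l\rceil$ units, and a gap of $\lceil\log_3l\rceil-4$ is unavoidable for infinitely many $l$ (Theorem~\ref{thm:six}).
\item When a block holds $d$ chaining values, we give the optimal time for every $P$, with or without kangaroo hopping. With hopping, one tree minimizes both the number of processors and the work for any given deadline (Theorem~\ref{thm:wide}).
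\item For the cost of \cite{AR}, we find asymptotically the least slowdown caused by using one tree for all values of $P$ (Theorem~\ref{thm:single}).
\end{itemize}

Take the message of $95$ blocks used as an example in \cite{AR}. It is hashed there in $13$ steps, with $24$ processors and $36$ evaluations of the inner function. Consider instead a root with three subtrees: two with level arities $(5,3,2)$ and one with level arities $(4,3,3)$. Each subtree takes $10$ steps, and together they have room for $96$ blocks. The time is still $13$, with $21$ processors and $32$ evaluations. Theorem~\ref{thm:unit} shows that $20$ processors cannot hash more than $94$ blocks in this time.

Several ingredients come from other fields. The optimal weight in Lemma~\ref{lem:degree} is the minimum degree path length known from external sorting \cite{Knuth,GH}, whose variants with an overhead are studied in \cite{SV}. Keeping each processor on its own data until its result is needed is the idea behind optimal summation in the LogP model \cite{KSSS}. The bound of Theorem~\ref{thm:unit} has the shape of Hu's bound \cite{Hu} for a fixed tree of unit tasks. Lastly, the time bound for hopping with $d=1$ is essentially the bound of Munro and Paterson \cite{MP} for binary operations.

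Section~\ref{sec:prelim} describes the model and Section~\ref{sec:opt} optimizes time, processors and work. Section~\ref{sec:wide} deals with wide blocks and kangaroo hopping, and Section~\ref{sec:single} with trees that do not depend on $P$. The lower bounds on the work in Theorem~\ref{thm:six} are proved in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Tree structures}

A \emph{hash tree} is a rooted tree whose $l$ leaves are the message blocks. Its other vertices are called \emph{nodes}, and each is one evaluation of the inner function. A node may have both blocks and nodes among its children. The number of nodes is denoted $N$. A \emph{perfect $(x_1,\dots,x_h)$-aries tree} has its blocks at level $0$, and each node of level $m$ has $x_m$ children at level $m-1$.

\subsection{Cost of the inner function}

Let $\varphi$ be a nondecreasing function from the nonnegative integers to themselves, with $\varphi(2)\ge1$, and put $c=\varphi(0)$. A node whose children are $m$ blocks and $k$ nodes has \emph{cost} $m+\varphi(k)$. The \emph{total work} is the sum of the costs.

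The cost used in \cite{AR} is $\varphi(k)=k$. We call it the \emph{unit cost}; the total work is then $l+N-1$. The choice $\varphi(k)=k+c$ charges $c$ more calls per node, for padding or domain separation. The choice $\varphi(k)=\lceil k/d\rceil$ describes blocks that hold $d$ chaining values.

\subsection{Parallel computation model}

A \emph{schedule of $T$ steps on $P$ processors} gives each node a nonempty subset of $\{1,\dots,T\}$, subject to three rules:
\begin{itemize}
\item a node receives at least as many steps as its cost;
\item all the steps of a node precede all those of its parent;
\item no step is given to more than $P$ nodes.
\end{itemize}
Waiting, preemption and migration are thus allowed, and the level-by-level evaluation of \cite{AR} is a special case. The second rule is relaxed in Section~\ref{sec:wide}.

Let $L(T,P)$ be the largest number of blocks in a tree having such a schedule. Every shorter message can also be hashed, by deleting blocks and any nodes left without children. We write $\tau_P(l)$ for the least time on $P$ processors, and $\tau(l)=\min_P\tau_P(l)$.

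\section{Optimization of unrestricted hash trees}\label{sec:opt}

\subsection{Reduction to skeletons}

A \emph{skeleton} is a rooted tree, thought of as a hash tree stripped of its blocks. Its childless vertices are its \emph{tips}, and the others are \emph{inner} vertices. The \emph{delay} $\delta(v)$ of a vertex is the sum of $\varphi(k_u)$ over its proper ancestors $u$, where $k_u$ is the number of children of $u$. The \emph{weight} $w(S)$ of a skeleton is the sum of the delays of its tips.

Let $D(p)$ be the least weight of a skeleton with $p$ tips. Vertices with one child can be contracted without increasing the weight. Hence $D(1)=0$, and
\begin{equation}\label{eq:rec}
D(p)=\min\Bigl\{p\,\varphi(k)+\sum_{r=1}^kD(p_r)\ :\ k\ge2,\ p_r\ge1,\ \sum_{r=1}^kp_r=p\Bigr\}.
\end{equation}

A tree may have many more than $P$ independent nodes, which share the processors in a complicated way. The next lemma shows that nothing is gained by this.

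\begin{lemma}\label{lem:extract}
If a hash tree with $l$ blocks has a schedule of $T$ steps on $P$ processors, then some of its nodes form a skeleton $S$ with $p\le P$ tips such that
\[l\le p(T-c)-w(S).\]
\end{lemma}

\begin{proof}
Let $e(v)$ be the last step of the node $v$, and list the nodes by nonincreasing $e(v)$. A parent comes before its children, so every nonempty prefix of the list is a skeleton. Adding a node increases the number of tips by $0$ or $1$. Let $S$ be the longest prefix with at most $P$ tips, and let $v_1,\dots,v_p$ be its tips. Either $S$ contains all the nodes, or $p=P$.

Let $U$ be the set of inner vertices of $S$, and $R$ the set of all the other nodes of the hash tree. We claim that the nodes of $R$ receive at most $\sum_re(v_r)$ steps in total. This is clear if $S$ contains all the nodes. Otherwise, let $\theta$ be the least value of $e$ on $S$. The first $\theta$ steps contribute at most $P\theta=p\theta$. After step $\theta$ only nodes of $S$ are active, and $v_r$ receives at most $e(v_r)-\theta$ further steps. This proves the claim.

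The set $R$ has at least $p$ nodes, and each costs at least $c$ more than its number of blocks. So at most $\sum_re(v_r)-pc$ blocks have their parent in $R$.

Let $m_u$ be the number of blocks whose parent is $u\in U$. The proper ancestors of $v_r$ run one after another in the last $T-e(v_r)$ steps. Since $\varphi$ is nondecreasing,
\[e(v_r)+\delta(v_r)+\sum_{u\text{ proper ancestor of }v_r}m_u\ \le\ T,\]
where the delay is taken in $S$. Every $u\in U$ is a proper ancestor of some tip. Summing over $r$ therefore gives $\sum_{u\in U}m_u\le pT-w(S)-\sum_re(v_r)$. We conclude by adding the bounds for $R$ and $U$. \qed
\end{proof}

\begin{theorem}\label{thm:general}
For every cost $\varphi$ as in Section~\ref{sec:prelim}, every $T>c$ and every $P\ge1$,
\[L(T,P)=\max_{1\le p\le P}\bigl(p(T-c)-D(p)\bigr).\]
Hence $\tau_P(l)=c+\min_{1\le p\le P}\lceil(l+D(p))/p\rceil$. The optimum is reached without preemption, by a tree in which no node mixes blocks and chaining values.
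\end{theorem}

\begin{proof}
The upper bound is Lemma~\ref{lem:extract}. For the converse, let $p$ be the smallest maximizer. Take a skeleton with $p$ tips, weight $D(p)$ and no vertex with exactly one child. Every tip $v$ satisfies $T-c-\delta(v)\ge1$. For $p=1$ this is the assumption $T>c$. For $p>1$, deleting an offending tip would show that $p-1$ is also a maximizer.

Attach $T-c-\delta(v)$ blocks to each tip $v$, which makes $p(T-c)-D(p)$ blocks in all. Run every vertex $u$ in consecutive steps ending at $T-\delta(u)$. The tips start at step $1$, and each inner vertex starts just after its children end. Give one processor to each tip, and let an inner vertex inherit the processor of its first child. \qed
\end{proof}

Through (\ref{eq:rec}), the optimal time is computed with a number of arithmetic operations that is polynomial in $P$ and independent of $l$. In the rest of this section we take the unit cost and derive closed forms.

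\subsection{Minimizing the running time}

Let $g(t)$ be the largest product of positive integers with sum $t$. It is well known that $g(0)=g(1)=1$ and, for $j\ge0$,
\[g(3j+2)=2\cdot3^j,\qquad g(3j+3)=3\cdot3^j,\qquad g(3j+4)=4\cdot3^j.\]
By definition, $k\,g(t-k)\le g(t)$ for $1\le k\le t$. Many skeletons have optimal weight. The following one is chosen because it also has few vertices.

\medskip
\noindent\fbox{\begin{minipage}{\dimexpr\linewidth-2\fboxsep-2\fboxrule\relax}
\textbf{Algorithm 1}\\
INPUT: an integer $p\ge1$.\\
OUTPUT: a skeleton $S_p$ with $p$ tips.
\begin{enumerate}
\item If $p=1$, return a single vertex. If $2\le p\le4$, return a root with $p$ tips. If $p=5$, return a root with subtrees $S_2$ and $S_3$.
\item If $p=2\cdot3^j$ with $j\ge1$, return a root with two copies of $S_{3^j}$.
\item Otherwise, find $j\ge1$ and $(\alpha,\beta)\in\{(2,3),(3,4),(4,6)\}$ with $\alpha3^j<p\le\beta3^j$. Write $p=p_1+p_2+p_3$ with integers in $[\alpha3^{j-1},\beta3^{j-1}]$, at least two of which are endpoints: start all three at the lower end and raise them one after another. Return a root with subtrees $S_{p_1},S_{p_2},S_{p_3}$.
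\end{enumerate}
\end{minipage}}
\medskip

The value of $D$ below is classical \cite[Section~5.4.9]{Knuth}. We include a proof because we shall need its case of equality.

\begin{lemma}\label{lem:degree}
For the unit cost, every skeleton $S$ with $p$ tips satisfies
\begin{equation}\label{eq:dual}
pt-w(S)\le g(t)\qquad\text{for all integers }t\ge1.
\end{equation}
Moreover, $w(S_p)=D(p)$, and for $j\ge0$,
\begin{equation}\label{eq:D}
D(p)=pt-g(t),\quad\text{where}\quad
t=\begin{cases}3j+4&\text{if }3^j\le p\le2\cdot3^j,\\
3j+5&\text{if }2\cdot3^j\le p\le3^{j+1}.\end{cases}
\end{equation}
\end{lemma}

\begin{proof}
For a single vertex, (\ref{eq:dual}) reads $t\le g(t)$. If the root has subtrees $S^1,\dots,S^k$ with $p_1,\dots,p_k$ tips, then
\[pt-w(S)=\sum_{r=1}^k\bigl(p_r(t-k)-w(S^r)\bigr).\]
This is at most $0$ if $k\ge t$. Otherwise it is at most $k\,g(t-k)\le g(t)$ by induction.

Let $F$ be the continuous piecewise affine function on $[1,\infty)$ given by the right side of (\ref{eq:D}). We have just shown $D\ge F$, so it remains to check that $w(S_p)=F(p)$. Step 1 gives the weights $0,4,9,16,23$, as required. Step 2 gives $2p+2F(3^j)=(6j+4)3^j=F(p)$. In Step 3, $F$ is affine on the interval containing $p_1,p_2,p_3$, and $F(3x)=3F(x)+9x$. The weight is therefore $3p+3F(p/3)=F(p)$. \qed
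\end{proof}

\begin{theorem}\label{thm:unit}
For the unit cost and all $T,P\ge1$,
\[L(T,P)=\min_{1\le t\le T}\bigl(g(t)+P(T-t)\bigr).\]
Consequently, for $l\ge2$ we have $\tau(l)=\min\{t:g(t)\ge l\}$ and
\[\tau_P(l)=\max_{1\le t<\tau(l)}\Bigl(t+\Bigl\lceil\frac{l-g(t)}{P}\Bigr\rceil\Bigr).\]
The least number of processors meeting a deadline $T\ge\tau(l)$ is
\[\max_{1\le t<\tau(l)}\Bigl\lceil\frac{l-g(t)}{T-t}\Bigr\rceil.\]
\end{theorem}

\begin{proof}
For $p\le P$ and $t\le T$, inequality (\ref{eq:dual}) gives $pT-D(p)\le g(t)+P(T-t)$. By Theorem~\ref{thm:general}, it suffices to find one such pair $(p,t)$ giving equality.

Put $\Delta(1)=1$ and $\Delta(p)=D(p)-D(p-1)$ for $p\ge2$. By (\ref{eq:D}), $\Delta$ is nondecreasing and $D(p)=p\Delta(p)-g(\Delta(p))$. If $\Delta(P)\le T$, take $p=P$ and $t=\Delta(P)$. Otherwise some $p<P$ satisfies $\Delta(p)\le T<\Delta(p+1)$, and there are three possibilities:
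\begin{itemize}
\item $p=1$ and $T\le3$;
\item $p=3^j$ with $j\ge1$, and $T\in\{3j+2,3j+3\}$;
\item $p=2\cdot3^j$ and $T=3j+4$.
\end{itemize}
In each of them $pT-D(p)=g(T)$, so we take $t=T$. The other formulas follow by solving the inequalities $l\le g(t)+P(T-t)$ for $T$ or for $P$. \qed
\end{proof}

\begin{remark}
The optimum can also be reached with all blocks at the same depth. For $2\cdot3^j\le p<6\cdot3^j$, spread the $p$ tips as evenly as possible among $3^j$ subtrees placed under $j$ ternary levels. If $p\le4\cdot3^j$, let each subtree have height one. Otherwise, give it a binary root whose children have two or three tips each. The weight is $3jp+3^jF(p/3^j)=D(p)$. Thus the extra processors in \cite{AR} come from the synchronization between levels, and not from the common depth of the leaves.
\end{remark}

\subsection{Minimizing the number of processors and the total work}

The time $\tau(l)$ is the one reached in \cite{AR}. We now fix this time and minimize the resources. Minimizing the work amounts to minimizing $N$.

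Define $\Gamma$ on $[2,\infty)$ by the values
\[\Gamma(2)=6,\quad\Gamma(3)=9,\quad\Gamma(4)=11,\quad\Gamma(6)=18,\]
by affine interpolation between them, and by $\Gamma(3x)=3\Gamma(x)$. Its slopes are at most $7/2$, and $\Gamma(x)\le3x$. The next two lemmas compare $2N+1$ with this function.

\begin{lemma}\label{lem:size}
For $p\ge2$, the number $|S_p|$ of vertices of $S_p$ satisfies
\[2|S_p|+1\le\Gamma(p)+2\log_3p.\]
\end{lemma}

\begin{proof}
Let $E(p)=2|S_p|+1-\Gamma(p)$. For $p=2,\dots,6$, its values are $1,0,0,5/2,1$. In Step 3 of the algorithm, $E(p)=E(p_1)+E(p_2)+E(p_3)$. Hence $E(3\cdot3^j)=E(4\cdot3^j)=0$, and Step 2 gives $E(2\cdot3^j)=1$.

We deduce that $E\le2j+2\log_3\alpha$ on $[\alpha3^j,\beta3^j]$. This holds for $j=0$, since $1<2\log_32$ and $5/2<2\log_34$. It also holds at all endpoints. For the remaining values, the two endpoints among $p_1,p_2,p_3$ contribute at most $2$, and induction applies to the third term. \qed
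\end{proof}

\begin{lemma}\label{lem:work}
Take the unit cost, $T\ge10$ and $\mu\in(0,6/7]\cup\{1\}$. If a tree with $l$ blocks and $N$ nodes has a schedule of $T$ steps, on any number of processors, then
\[l-\mu(2N+1)\le\max_{3\le b\le7}\bigl(b\,g(T-b)-\mu\,\Gamma(g(T-b))\bigr).\]
\end{lemma}

The proof is given in Appendix~\ref{app:work}.

\begin{theorem}\label{thm:six}
Take the unit cost. Let $l\ge28$, $i=\lceil\log_3l\rceil$ and $q=3^{i-4}$. Define $x$ by the following table.
\[
\begin{array}{|c|c|c|}
\hline
\text{length}&\ \tau(l)\ &x\\ \hline
\ 27q<l\le30q\ &\ 3i-2\ &\ (l-12q)/3\ \\
30q<l\le36q&3i-2&(l-18q)/2\\
36q<l\le45q&3i-1&(l-18q)/3\\
45q<l\le54q&3i-1&l-36q\\
54q<l\le72q&3i&(l-36q)/2\\
72q<l\le81q&3i&l-54q\\ \hline
\end{array}
\]
Let $W$ be the least total work of a tree that runs in time $\tau(l)$, on any number of processors.
\begin{enumerate}
\item The least number of processors allowing the time $\tau(l)$ is $P=\lceil x\rceil$.
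\item We have $W\ge l+(\Gamma(x)-3)/2$. The tree built on $S_P$ runs in time $\tau(l)$ on $P$ processors, with total work at most $W+i$.
\item If $l=36q+3$, every tree that runs in time $\tau(l)$ on $P$ processors has total work at least $W+i-4$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $T=\tau(l)$. In the six rows, $x=(l-g(t))/(T-t)$ with $t$ equal to $3i-5$, $3i-4$, $3i-4$, $3i-2$, $3i-2$ and $3i-1$ respectively. So $P=\lceil x\rceil$ processors are necessary, by Theorem~\ref{thm:unit}. The number $P$ lies in $[3q,6q]$ in the first row, in $[6q,9q]$ in the next two, in $[9q,18q]$ in the next two, and in $[18q,27q]$ in the last. In each case (\ref{eq:D}) holds with the same $t$, so $PT-D(P)=g(t)+P(T-t)\ge l$. This proves the first assertion. It also shows that $P$ is the smallest maximizer in Theorem~\ref{thm:general}, whose construction therefore applies to $S_P$.

For the second assertion, we list the points $\bigl(\Gamma(g(T-b)),\,b\,g(T-b)\bigr)$, divided by $q$, and the slopes between consecutive points.
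\[
\begin{array}{|c|ccccc|c|}
\hline
T&b=7&b=6&b=5&b=4&b=3&\text{slopes}\\ \hline
3i-2&(9,21)&(11,24)&(18,30)&(27,36)&(33,36)&3/2,\ 6/7,\ 2/3,\ 0\\
3i-1&(11,28)&(18,36)&(27,45)&(33,48)&(54,54)&8/7,\ 1,\ 1/2,\ 2/7\\
3i&(18,42)&(27,54)&(33,60)&(54,72)&(81,81)&4/3,\ 1,\ 4/7,\ 1/3\\ \hline
\end{array}
\]
The slopes decrease along each row. Hence all five points lie on or below the line through any two consecutive ones.

Take the segment whose lower ordinate is less than $l$ and whose upper ordinate is at least $l$. Its slope $\mu$ belongs to $(0,6/7]\cup\{1\}$. At each of its two ordinates $b\,g(T-b)$, the affine formula defining $x$ takes the value $g(T-b)$. Since $\Gamma$ is affine between these two values, the point $(\Gamma(x),l)$ lies on the segment. Lemma~\ref{lem:work} now gives $l-\mu(2N+1)\le l-\mu\Gamma(x)$. Thus every time-optimal tree has $2N+1\ge\Gamma(x)$, which is the bound on $W$.

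On the other hand, $P\le3^{i-1}$. By Lemma~\ref{lem:size}, the tree built on $S_P$ satisfies
\[2N+1\le\Gamma(P)+2(i-1)\le\Gamma(x)+2i+3/2.\]
Its work exceeds $W$ by at most $i+3/4$, hence by at most $i$.

The third assertion is proved in Appendix~\ref{app:gap}. \qed
\end{proof}

\begin{corollary}
For each $i\ge4$, the number of processors in Theorem~\ref{thm:six} is strictly smaller than that of \cite[Corollary~1]{AR} for all but at most $17$ lengths in $(3^{i-1},3^i]$.
\end{corollary}

\begin{proof}
The count of \cite{AR} is $\lceil l/b\rceil$ on eight consecutive intervals. Their right ends are $30q$, $36q$, $45q$, $48q$, $54q$, $60q$, $72q$ and $81q$, and at these ends $l/b$ and $x$ are the same integer. At distance $y$ below a right end, the two counts have dropped by $\lfloor y/b\rfloor$ and $\lfloor y/\sigma\rfloor$, where $(b,\sigma)$ is successively
\[(5,3),\ (4,2),\ (5,3),\ (4,1),\ (3,1),\ (5,2),\ (4,2),\ (3,1).\]
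The two floors agree for $4,2,4,1,1,2,2,1$ values of $y\ge0$ respectively. \qed
\end{proof}

\noindent\textbf{Example.} For $l=72q+1$, the ternary tree of \cite{AR} uses $24q+1$ processors, whereas $18q+1$ suffice. That tree and its reshaped version in \cite{Note} have arities at most $3$, hence at least $36q$ nodes. The tree of Theorem~\ref{thm:six} has $27q+O(i)$ nodes. Asymptotically, both quantities fall by one quarter.

\section{About wide blocks and kangaroo hopping}\label{sec:wide}

Suppose, as in \cite{All}, that one call absorbs either a message block or up to $d$ chaining values, with no overhead. If a node must wait for all its children, we have the cost $\varphi(k)=\lceil k/d\rceil$. With \emph{kangaroo hopping}, a node is a sequence of calls, and each call waits only for the preceding one and for the chaining values it absorbs. The total work is the number of calls.

\begin{theorem}\label{thm:wide}
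Put $B=d$ without hopping, where $d\ge2$, and $B=d+1$ with hopping, where $d\ge1$. For $1\le P\le l$ and $j=\lfloor\log_BP\rfloor$, the least running time on $P$ processors is
\[j+\left\lceil\frac1P\left(l+\frac{B\,(P-B^j)}{B-1}\right)\right\rceil.\]
For $P\ge l$ it is $\lceil\log_Bl\rceil+1$.

With hopping, let $P$ be the least number of processors meeting a feasible deadline $T$. The least total work of any tree meeting this deadline is $l+\lceil(P-1)/d\rceil$, and it is attained on $P$ processors.
\end{theorem}

\begin{proof}
We first bring hopping within the scope of Theorem~\ref{thm:general}. Regard each call as a node, whose children are the preceding call, if any, and the items it absorbs. Such a node has one block and at most one other child, or no block and at most $d+1$ children. Its cost is at most $1$ for
\[\varphi(k)=\max\bigl(0,\lceil(k-1)/d\rceil\bigr).\]
So the upper bound on $L(T,P)$ for this $\varphi$ applies to hopping. Conversely, suppose that the inner vertices of a skeleton have between $2$ and $d+1$ children. Each can be executed as one more call of the node containing its first child. For such skeletons, the construction of Theorem~\ref{thm:general} is therefore realized with hopping.

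In both models $c=0$ and $k\le B^{\varphi(k)}$. By induction, the tips of any skeleton satisfy Kraft's inequality $\sum_vB^{-\delta(v)}\le1$. For all integers $\delta$ and $j$,
\[\delta\ge j+\frac{B-B^{j+1-\delta}}{B-1},\]
because the right side is concave in $\delta$ and equality holds at $j$ and $j+1$. Summing over the tips gives the lower bound in
\begin{equation}\label{eq:DB}
D(p)=jp+\left\lceil\frac{B\,(p-B^j)}{B-1}\right\rceil\qquad(B^j\le p\le B^{j+1}).
\end{equation}
To reach it, start from a perfect $B$-ary skeleton of height $j$. Give between $2$ and $B$ children to each of $\lceil(p-B^j)/(B-1)\rceil$ tips, so as to obtain $p$ tips. This skeleton has the required weight, and it has $\lceil(p-1)/(B-1)\rceil$ inner vertices.

By (\ref{eq:DB}), $D(p)-D(p-1)$ is $j+1$ or $j+2$ when $B^j<p\le B^{j+1}$. So $pT-D(p)$ is nondecreasing up to $p=B^{T-1}$, where it equals $B^{T-1}$, and nonincreasing afterwards. If $P\le l\le L(T,P)$, then $P\le B^{T-1}$ and $L(T,P)=PT-D(P)$. For $P\le l$ the least time is thus $\lceil(l+D(P))/P\rceil$, which is the stated formula. At $P=l$ it equals $\lceil\log_Bl\rceil+1$, and the bound $l\le B^{T-1}$ shows that more processors cannot help.

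Finally, a tree with $N$ nodes never occupies more than $N$ processors, even with hopping. If it meets the deadline, then $N\ge P$. It needs $l$ calls for the blocks and at least $\lceil(N-1)/d\rceil$ calls for the chaining values. The skeleton above with $p=P$ attains $l+\lceil(P-1)/d\rceil$. \qed
\end{proof}

\begin{corollary}
Take $d=1$ with hopping, and let $h=\lceil\log_2l\rceil\ge3$. The least number of processors for the optimal time $h+1$ is $\lceil l/2\rceil-2^{h-3}$ if $l\le3\cdot2^{h-2}$, and $l-2^{h-1}$ otherwise.
\end{corollary}

\begin{proof}
By (\ref{eq:DB}), $L(h+1,P)$ equals $2P+2^{h-2}$ for $2^{h-3}\le P\le2^{h-2}$, and $P+2^{h-1}$ for $2^{h-2}\le P\le2^{h-1}$. \qed
\end{proof}

\noindent\textbf{Performance improvements.} In these two ranges, \cite[Theorem~3]{All} uses $\lceil l/3\rceil$ and $\lceil l/2\rceil$ processors. At their lower ends, the exact values are about $l/4$ and $l/3$. The time $\lceil l/P\rceil+\lceil\log_2P\rceil$, described as optimal in \cite[Theorem~4]{All}, can also be lowered: it is $5$ for $l=7$ and $P=3$, while Theorem~\ref{thm:wide} gives $4$. For $d\ge2$ and $2B^j<l\le B^{j+1}$, our time on unboundedly many processors is one step below that of \cite[Theorem~5]{All}.

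\section{Using one tree for all numbers of processors}\label{sec:single}

The digest depends on the tree, so parties with different machines must agree on a single topology. This is why the trees of \cite{AR} depend on $l$ alone. We now measure the price of this requirement. The \emph{slowdown} of a tree with $l$ blocks is the maximum, over all $P\ge1$, of its best running time on $P$ processors divided by $\tau_P(l)$.

For the unit cost, a tree with arities at most $5$ has $N\ge(l-1)/4$. Taking $P=1$, we see that the trees of \cite{AR} have slowdown at least $5/4-o(1)$.

\begin{theorem}\label{thm:single}
Take the unit cost and write $\tau=\tau(l)$. As $l\to\infty$, the least slowdown of a tree with $l$ blocks is $1+\tau^{-1/2}+O(\tau^{-3/4})$.
\end{theorem}

\begin{proof}
We have $g(t)\le3^{t/3}$ and $3\log_3l\le\tau\le3\log_3l+3$. For large $l$, apply Theorem~\ref{thm:unit} with $t=\lfloor3\log_3(l/\tau)\rfloor$. With $\eta=4+3\log_3\tau$, this gives
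\begin{equation}\label{eq:low}
\tau_P(l)\ge\tau-\eta+\Bigl(1-\frac1\tau\Bigr)\frac lP\qquad\text{for all }P\ge1.
\end{equation}

For the upper bound, let $b=\lceil\tau^{1/2}\rceil$ and $a=\lceil\tau^{1/4}\rceil$. Take the arities $(x_1,\dots,x_h)=(b,a,3,\dots,3)$, with $\lceil\log_3(l/(ab))\rceil$ ternary levels, and keep the first $l$ leaves. Level $m$ has $\lceil l/(x_1\cdots x_m)\rceil$ nodes, so $P$ processors evaluate it in at most $x_m\lceil l/(Px_1\cdots x_m)\rceil$ steps. The total time is at most
\[\tau+b+a+\Bigl(1+\frac1b+\frac3{2ab}\Bigr)\frac lP.\]
Compare this with (\ref{eq:low}). The ratio of the terms independent of $P$ and the ratio of the coefficients of $l/P$ are both $1+\tau^{-1/2}+O(\tau^{-3/4})$.

For the lower bound, consider a tree with $N$ nodes and slowdown $1+\varepsilon$. On one processor, $l+N-1\le(1+\varepsilon)l$, so $N/l\le\varepsilon+1/l$. With enough processors the tree takes at most $(1+\varepsilon)\tau$ steps, and it never uses more than $N$ of them. Then (\ref{eq:low}) with $P=N$ yields
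\[(\varepsilon\tau+\eta)(\varepsilon+1/l)\ge1-1/\tau.\]
Since $1/l\le\eta/\tau$, we get $\tau(\varepsilon+\eta/\tau)^2\ge1-1/\tau$. Thus $\varepsilon\ge\tau^{-1/2}-O(\tau^{-1}\log\tau)$. \qed
\end{proof}

\section{Conclusion}

We have determined the exact trade-off between running time and processors over all hash trees and schedules, in the cost models of \cite{AR} and \cite{All}. At the optimal time for the unit cost, the fewest processors and the least work are compatible up to a logarithmic number of calls, and in general no better. With kangaroo hopping they are exactly compatible.

Our criteria are the peak number of processors and the total work. We have not determined, among unrestricted trees, the lexicographically least sequence of processor counts at successive steps. The results concern topology only: a concrete mode still needs a sound encoding of the nodes, such as Sakura \cite{Sakura}, whose overhead is covered here only insofar as $\varphi$ describes it.

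\appendix

\section{A lower bound on the total work}\label{app:work}

We prove Lemma~\ref{lem:work}. Call $V=l-\mu(2N+1)$ the \emph{value} of a tree, a single block having value $1-\mu$. If the root has $k$ subtrees with values $V_1,\dots,V_k$, then
\begin{equation}\label{eq:V}
V=V_1+\dots+V_k+\mu(k-3).
\end{equation}
A tree has a schedule of $T$ steps on sufficiently many processors exactly when the arities along each path from the root to a block sum to at most $T$. We maximize $V$ over this finite family, with $l$ free.

\subsection{Structure of a maximizer}

By (\ref{eq:V}), the $k$ subtrees of the root may all be replaced by one maximizer for $T-k$. By induction, some maximizer is a perfect $(x_1,\dots,x_h)$-aries tree. It is not a single block, since $T-3\mu>1-\mu$. Among these perfect maximizers, choose one with $b=x_1$ as large as possible.

Increasing $x_1$ adds blocks and no nodes, so $\sum_mx_m=T$. Deleting a level of arity $1$, or exchanging $x_m<x_{m+1}$, keeps $l$ and lowers $N$. Hence $x_1\ge\dots\ge x_h\ge2$. We obtain further constraints by replacing the lowest levels with others of the same sum.
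\begin{itemize}
\item We have $b\ge3$. Otherwise all the arities are $2$, and replacing $(2,2)$ by $(4)$ keeps $l$ and lowers $N$.
\item We have $b\le7$. Replacing $(b)$ by $(b-3,3)$ changes the value of each subtree concerned by $2b-9-6\mu$, which is positive for $b\ge8$. In particular, $h\ge2$.
\item If $x_2\ge4$, then $b-2\mu>x_2-1$. Indeed, a subtree of height two has value $x_2(b-2\mu)-3\mu$. Replacing $(b,x_2)$ by $(b+1,x_2-1)$ changes it by $x_2-1-(b-2\mu)$, and this is negative by the choice of $b$.
\item We have $x_2\le4$. Replacing $(b,x_2)$ by $(b,x_2-2,2)$ changes that value by $(x_2-4)(b-2\mu)-4\mu$. For $x_2\ge5$, this is positive by the preceding item.
\end{itemize}

\subsection{Value of this maximizer}

Let $G=g(T-b)$ and $\Pi=x_2\cdots x_h$, so that $\Pi\le G$. Iterating (\ref{eq:V}) gives
\[V=\Pi\Bigl(b-3\mu+\mu\sum_{m=2}^h\frac{x_m-3}{x_2\cdots x_m}\Bigr).\]
We show that $V\le bG-\mu\Gamma(G)$. Since $\Gamma(G)\le3G$, the bound $V\le G(b-3\mu)$ is enough whenever it holds.
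\begin{itemize}
\item If $x_2\le3$, the sum is nonpositive. As $b\ge3\mu$, we get $V\le G(b-3\mu)$.
\item If $x_2=4$ and all later arities are $3$, then $\Pi=G=4\cdot3^{h-2}$. Here $\Gamma(G)=11G/4$, and $V=G(b-11\mu/4)=bG-\mu\Gamma(G)$.
\item Otherwise $x_2=4$, and a later arity is $4$ or $2$. Replacing the factors $4,4$ by $3,3,2$, or the factors $4,2$ by $3,3$, keeps the sum and multiplies the product by $9/8$. Hence $\Pi\le8G/9$. The sum in the formula for $V$ is less than $\sum_{m\ge1}4^{-m}=1/3$, so
\[V\le\frac89\,G\Bigl(b-\frac83\mu\Bigr).\]
This is at most $G(b-3\mu)$ provided that $3b\ge17\mu$. Now $b>3+2\mu$. Thus $b\ge4$ if $\mu<1/2$, $b\ge5$ if $1/2\le\mu\le6/7$, and $b\ge6$ if $\mu=1$. The condition holds in each case.
\end{itemize}
Since $3\le b\le7$, the lemma follows. \qed

\section{The logarithmic gap is necessary}\label{app:gap}

We prove the third assertion of Theorem~\ref{thm:six}. Put $j=i-3$. Here $l=36q+3$, $T=3i-1$ and $P=6q+1=2\cdot3^j+1$. By (\ref{eq:D}), $PT-D(P)=l$.

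\subsection{A time-optimal tree with few nodes}

The perfect $(6,3,\dots,3,2)$-aries tree with $j$ ternary levels runs in time $T$. It has $36q$ blocks and $9q$ nodes. Replace two of its $(6,3)$-aries subtrees by $(5,4)$-aries subtrees. Each replacement preserves the time and adds two blocks and one node. After deleting one block, we have a tree with $l$ blocks and $9q+2$ nodes.

\subsection{Trees that use only $P$ processors}

Take any tree with $l$ blocks and a schedule of $T$ steps on $P$ processors, and let $S$ be the skeleton given by Lemma~\ref{lem:extract}. It has exactly $P$ tips, since otherwise $l\le L(T,P-1)$. From $l\le PT-w(S)$ we get $w(S)=D(P)$. So $S$ gives equality in (\ref{eq:dual}) for $t=3j+5$.

Call $s=t-\delta(v)$ the \emph{residual} of a vertex $v$. Equality in the induction proving (\ref{eq:dual}) forces $s=g(s)$ at each tip. At each inner vertex with $k$ children, it forces $k<s$ and $k\,g(s-k)=g(s)$.

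Consider an inner vertex with $s\not\equiv1\pmod3$. Then $g(s)$ is a power of $3$ if $s\equiv0$, and twice a power of $3$ if $s\equiv2$. We cannot have $k=1$, because $g(s-1)<g(s)$. We cannot have $k\ge5$, because $2(k-2)g(s-k)\le g(s)$ and $2(k-2)>k$. As $k$ divides $g(s)$, either $k=3$, or $k=2$ and $s\equiv2$. In both cases the children again have a residual not congruent to $1$. Since $t\equiv2$, this description applies throughout $S$, and the tips have residual $2$ or $3$.

A binary vertex therefore has residual $3m+5$ for some $m\ge0$, and its two subtrees are perfect ternary trees with $3^m$ tips each. Giving a third such subtree to every binary vertex turns $S$ into the perfect ternary tree with $3^{j+1}$ tips. Hence the numbers $3^m$, one for each binary vertex, add up to
\[3^{j+1}-P=3^j-1.\]
A shortest representation of an integer as a sum of powers of $3$ uses each power at most twice, so it is the base-$3$ expansion. The number $n_2$ of binary vertices is thus at least $2j$.

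If $S$ has $n_3$ ternary vertices, then $P-1=n_2+2n_3$. It follows that
\[N\ge|S|=P+n_2+n_3=\frac{3P-1+n_2}{2}\ge9q+i-2.\]
This exceeds the number of nodes of the previous tree by at least $i-4$. \qed

\end{document}
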